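# Local SGD under a Random Tilt: From $N$ Rounds to $N/\log T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local SGD with $N$ workers and $T$ steps reaches error $O(1/(NT))$ on smooth, strongly convex objectives with $O(N)$ communication rounds. The standard hard example has a jump in curvature exactly at its minimizer. We ask how much communication is needed when the objective is arbitrary but a small random linear term moves the minimizer. We show that the damage an objective can do is summable over time scales, with a bound independent of the dimension. As a result, $O(1+N/\log T)$ rounds give linear speed-up at most horizons up to $T$, counted on a logarithmic scale. In the same sense, one-shot averaging supports order $\log T$ workers. Moreover, $O(N)$ well-placed rounds *in total* give linear speed-up at every time after a burn-in of an infinite run. No continuity of the Hessian is assumed. A lower bound for all communication schedules shows that each of these orders is optimal.

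## 1 Introduction

In Local SGD, $N$ workers take stochastic gradient steps separately and occasionally average their iterates. Averaging after every step gives synchronized SGD, whose error after $T$ steps is $O(1/(NT))$ on a smooth, strongly convex objective. Averaging only at the end gives one-shot averaging (OSA). A basic problem is to find how many rounds $R$ preserve the factor $1/N$.

Spiridonoff, Olshevsky and Paschalidis [1] lowered the sufficient number from $N\operatorname{polylog}T$ to $O(N)$. They also proved that one round suffices asymptotically if the objective is $C^2$ near its minimizer. Their simulations suggest that otherwise about $N$ rounds are needed. The test function is
$$f(x)=x^2/2\quad(x\le0),\qquad f(x)=x^2\quad(x>0).\tag{1}$$

Any nonzero linear term moves the minimizer of (1) off the kink. However, a Lipschitz gradient can bend at every location and on every scale. This raises our question: *can an objective still force $N$ rounds after a random linear term is added?*

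It can at any one prescribed horizon, but not at many horizons at once. For a fixed condition number, our contributions are as follows.

1. We multiply the usual $1/(RT)$ error term by a factor $p_J^2$, where $J\approx\log_2\sqrt{RT}$ and $\sum_{j\ge1}p_j^2\le18$ for every objective in every dimension. Hence $R$ rounds fail on only $O(N/R)$ dyadic ranges of horizons.
2. We deduce that some schedule with $O(N)$ rounds in total serves all horizons after a burn-in. We also show that the mean squared distance between OSA and synchronized SGD is summable over time.
3. We prove a converse. Every slowly varying, square-summable sequence is a lower bound for some objective, whatever the schedule.

**Table 1.** Rounds of Local SGD for linear speed-up, at fixed condition number.

| Reference | Rounds | Objective | Horizons |
|---|---|---|---|
| [2] | $O(\sqrt{NT})$ | worst case | any one |
| [3, 4, 5] | $N\operatorname{polylog}T$ | worst case | any one |
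| [1] | $O(N)$ | worst case | any one |
| **This paper** | $\Theta(1+N/\log T)$ | worst case, then tilted | most, up to $T$ |
| **This paper** | $\Theta(N)$ in total | worst case, then tilted | all at once |

Section 2 gives the setting, Section 3 the results, and Section 4 concludes. The proofs are in the appendices.

### 1.1 Related work

Glasgow, Yuan and Ma [6] proved sharp worst-case bounds for constant-step Local SGD on convex objectives, using the bias of SGD on piecewise quadratics. A bias of order the square root of the step size at a nonsmooth fixed point is characterized in [7, 8]. Better guarantees for Local SGD and OSA are known under higher-order smoothness [6, 9, 10, 11]. Other algorithms, such as minibatch and accelerated methods, depend better on $N$ at a single horizon [11, 12]. Our subject is Local SGD itself.

Our model is a smoothed analysis in the sense of [13]. Generic tilts give asymptotic normality for semialgebraic problems [14], and random tilts are used to find stationary points in [15]. By Rademacher's theorem, a Hessian exists at the minimizer for almost every tilt. That qualitative fact gives no relation between $N$, $R$ and $T$.

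The square-summability of a Lipschitz map's deviations from affine maps is due to Dorronsoro [16]; Hytönen and Naor [17] give a heat-flow version. Here the perturbation has a covariance that depends on the local derivative, and we need constants independent of the dimension. Lemma 3 provides such an estimate. Its transport step is in the spirit of the martingale method of [18]. The lower bound uses the complex Riesz product of Salem and Zygmund [19].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\lesssim$, $c$ and $C$ refer to universal constants. With $Z$ a standard Gaussian vector independent of everything else, set $P_VG(y)=\mathbb E\,G(y+V^{1/2}Z)$ and $P_v=P_{vI}$. The contraction of the $k$-th derivative of $G$ with a tensor $S$ is $D^kG[S]$.

## 2 Problem formulation

The workers minimize $f(x)-\langle b,x\rangle$ over $\mathbb R^d$. Let $x^*$ be the minimizer. Starting from a deterministic point $x^0$, worker $i$ computes
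$$x_i^t-\eta_t\big(\nabla f(x_i^t)-b+w_i^t\big).$$
This vector becomes $x_i^{t+1}$ unless $t+1$ belongs to a deterministic schedule $\mathcal I$. In that case every worker receives the average of the $N$ vectors. We write $\bar x^t=\frac1N\sum_ix_i^t$; reading it out costs one round. We write $y^t$ for synchronized SGD driven by the same noise.

**Assumption 1 (smoothness and strong convexity).** $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. Put $\kappa=L/\mu$.

**Assumption 2 (random tilt).** $b\sim\mathcal N(0,\frac{\rho^2}{d}I)$, with $\rho>0$, is drawn once and shared by all workers.

**Assumption 3 (noise).** The $w_i^t$ are i.i.d. centered Gaussian vectors, independent of $b$, with covariance at most $\frac{\sigma^2}{d}I$, where $\sigma>0$.

Section 3.4 relaxes Assumption 3. Expectations include $b$. As in [1], we take
$$\eta_t=\frac{3}{\mu(t+\beta)},\qquad\beta\ge9\kappa.$$

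Let $\tau(t)$ be the last element of $\mathcal I\cup\{0\}$ not exceeding $t$. A schedule is **$(R,T)$-spread** if $t-\tau(t)\le4T/R$ for all $t\le T$. This holds for $R$ equally spaced rounds and for the growing intervals of [1]. OSA is $(1,T)$-spread.

Put $I_T=(\beta/(T+\beta))^3\|x^0-x^*\|_2$. A run has **linear speed-up at $T$** if
$$\|\bar x^T-x^*\|_2\le I_T+\frac{3\sigma}{\mu\sqrt{NT}}.$$
By smoothness, this gives the function-value rate $O(L\sigma^2/(\mu^2NT))$ of [1], up to the initialization term.

## 3 Convergence results

### 3.1 Local SGD

**Theorem 1.** *Let Assumptions 1–3 hold. There is a sequence $(p_j)_{j\in\mathbb Z}$, depending only on $f,\mu,\rho$, with*
$$0<p_j\le3,\qquad\sum_{j\ge1}p_j^2\le18,$$
*such that for all $1\le R\le N$, all $T\ge1$ and every $(R,T)$-spread schedule,*
$$\|\bar x^T-x^*\|_2\le I_T+\frac{2\sigma}{\mu\sqrt{NT}}+\frac{C_0\kappa^4\sigma\,p_J}{\mu\sqrt{RT}},\qquad J=\Big\lfloor\log_2\frac{\rho\sqrt{RT}}{\kappa\sigma}\Big\rfloor.\tag{2}$$
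*Here $C_0$ is universal. Moreover, $\|\bar x^T-y^T\|_2$ is at most twice the sum of the first and last terms of the bound.*

Set $T_1=4\kappa^2\sigma^2/\rho^2$, so that $J\ge1$ for $T\ge T_1$. Up to the factor $4\kappa^2$, this is the time a worker needs to detect the tilt.

**Corollary 1 (few bad horizons).** *Fix $1\le R\le N$ and use an $(R,T)$-spread schedule for each horizon $T$. The set $\mathcal B$ of horizons $T\ge T_1$ without linear speed-up is covered by $O(\kappa^8N/R)$ intervals of the form $[T',4T')$. In particular,*
$$\sum_{T\in\mathcal B}\frac1T\lesssim\frac{\kappa^8N}{R}.$$

Give each horizon in $[T_1,T_{\max}]$ the weight $1/T$. For large $T_{\max}$, it follows that $\lceil C\kappa^8N/(\epsilon\log T_{\max})\rceil$ rounds succeed on all but a fraction $\epsilon$ of the horizons. The algorithm of [1] achieves this without modification.

**Corollary 2 (finitely many rounds).** *There is a schedule with $|\mathcal I|\lesssim\kappa^{10}N$ whose infinite run has linear speed-up at every $T\ge T_1$. It depends on $f$, but not on the realized tilt or noise.*

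### 3.2 One-shot averaging

With $R=1$, Corollary 1 says that OSA fails on only $O(\kappa^8N)$ dyadic ranges. It therefore supports order $\log T_{\max}$ workers at most horizons. The next statement has no exceptional set.

**Corollary 3.** *If the workers never communicate, then for all $N$ and $d$,*
$$\sum_{T\ge T_1}\mathbb E\|\bar x^T-y^T\|^2\lesssim\beta\|x^0-x^*\|_2^2+\frac{\kappa^8\sigma^2}{\mu^2}.$$

The worst-case analysis bounds each term only by $O(1/T)$.

The sequence $p_j$ is explicit and can decay quickly. For (1) we show that $p_j^2\lesssim2^{-j}$. After tilting, OSA on this example thus has linear speed-up whenever $N\le c\rho\sqrt T/\sigma$.

### 3.3 Tightness

**Theorem 2.** *Let $(\lambda_j)_{j\ge1}$ be positive, with $\sum\lambda_j^2\le1$ and $2^{-1/4}\le\lambda_{j+1}/\lambda_j\le2^{1/4}$. There is an $f:\mathbb R\to\mathbb R$ satisfying Assumption 1 with $\mu=3/4$ and $L=5/4$ for which the following holds. Let the tilt and the noise be standard Gaussian. For every $N$, every $R\ge1$, every $T\ge\max(\beta,CR)$ and every schedule with at most $R$ rounds up to time $T$,*
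$$\|\bar x^T-x^*\|_2\ge\frac{c\,\lambda_J}{\sqrt{RT}},\qquad J=\lfloor\log_2\sqrt{RT}\rfloor.$$

Consider horizons with $T\ge\max(N,\beta)$ and $I_T\le1/\sqrt{NT}$. Three choices of $\lambda$ are useful.

- Let $\lambda_j^2$ be of order $1/\log T_{\max}$ for $j\le\log_2T_{\max}$, and decay geometrically afterwards. Then linear speed-up needs $\Omega(N/\log T_{\max})$ rounds at *every* such $T\le T_{\max}$.
- Let $\lambda_j^2\propto1/((j+10)\log^2(j+10))$. Then a single objective needs $\Omega\big(N/(\log T\,(\log\log T)^2)\big)$ rounds at all large $T$.
- Let $\lambda_j\propto2^{-|j-j_0|/4}$, with $j_0=\lfloor\log_2\sqrt{NT}\rfloor$. Then $\Omega(N)$ rounds are needed at the prescribed horizon $T$.

So Corollary 1 must allow exceptional horizons, and Corollaries 1 and 2 both have the optimal order.

### 3.4 Sampling noise

**Theorem 3.** *Replace Assumption 3 by $w_i^t=w(x_i^t,\zeta_i^t)$, where the $\zeta_i^t$ are i.i.d. and independent of $b$. Suppose that $w(x,\zeta)$ is centered, has covariance at most $\frac{\sigma^2}{d}I$ and uniformly bounded fourth moment, and is Lipschitz in $x$ as a map into $L^2$. Then (2) holds with an additional term $KT^{-5/9}$. The constant $K$ may depend on the problem, including $d$, but not on $N,R,T$ or the schedule.*

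This covers regularized logistic regression with sampled data points. The additional term is $O(1/\sqrt{NT})$ when $N=O(T^{1/9})$.

## 4 Conclusion

Under a random tilt, $O(N)$ rounds pay for all horizons together, and a typical horizon needs $\Theta(1+N/\log T)$ rounds. The guarantees concern the tilted minimizer, so they describe typical problems and do not give a faster method for a fixed untilted one. We have not optimized the powers of $\kappa$, and finding the right ones remains open.

## A Upper bounds

### A.1 Sketch of proof

By rescaling $x$ and $f$, assume $\mu=1$ and $\rho^2=d$. This preserves $\kappa$ and $\sigma/\rho$. The solution map $h=(\nabla f)^{-1}$ is 1-Lipschitz, $x^*=h(b)$, and almost everywhere
$$Dh\in\mathcal A:=\{A=A^\top:\ \kappa^{-1}I\preceq A\preceq I\}.$$

**Revealing the tilt gradually.** Write $b=B_1$, where $B$ is a standard Brownian motion independent of the noise. Put $v_j=4^{-j}$ for $j\in\mathbb Z$. For $j\ge0$, define
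$$W_j=B_{1-v_j},\qquad A_j=DP_{v_j}h(W_j)=\mathbb E[Dh(b)\mid W_0,\dots,W_j]\in\mathcal A.$$
Set $A_j=A_0$ for $j<0$. Let $\alpha_j=\|A_j-A_{j-1}\|_2/\sqrt d$ for $j\ge1$ and $\alpha_j=1$ for $j\le0$. Finally, let
$$p_j=\sum_{i\in\mathbb Z}2^{-|i-j|}\alpha_i.$$

Martingale increments are orthogonal, so $\sum_{j\ge1}\alpha_j^2\le1$. Hence $p_j\le3$, and Young's convolution inequality gives $\sum_{j\ge1}p_j^2\le(3+2/\sqrt3)^2\le18$. We also have
$$p_{j\pm1}\le2p_j,\qquad\alpha_{j+1}\le2p_j,\qquad p_j\ge\min(1,2^{-j}).$$

**Perturbations with a variable covariance.** For the first two lemmas, fix $j\ge1$ and write $v=v_j$, $W=W_j$. Let $\Gamma$ be a $\Lambda$-Lipschitz map from $\mathcal A$ to symmetric matrices, with $I\preceq\Gamma\preceq3I$ and $\Lambda\ge0$. For $\theta\in[0,1]$, set
$$X_\theta=W+(\theta v\,\Gamma(A_j))^{1/2}Z,\qquad\varepsilon=\sqrt{dv}\,(\Lambda p_j+2^{-j}).$$

**Lemma 1.** *The quadratic Wasserstein distance between the laws of $X_\theta$ and $W$ is $\lesssim\varepsilon$. Hence $\|G(X_\theta)\|_2\le\|G(W)\|_2+C\varepsilon$ for every 1-Lipschitz $G$.*

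**Lemma 2.** *Let $F=P_{v/2}G$, where $G$ is 2-Lipschitz with values in any Euclidean space. Then*
$$\big\|\mathbb E[F(X_1)\mid W]-F(W)\big\|_2\lesssim v\|D^2F(W)\|_2+\varepsilon.$$

These lead to the key estimate.

**Lemma 3.** *Let $j\in\mathbb Z$, and let $\Gamma_0$ be $\Lambda$-Lipschitz on $\mathcal A$ with $0\preceq\Gamma_0\preceq I$. If $e\sim\mathcal N(0,v_j\Gamma_0(A_j))$ conditionally on $B$, then*
$$\|h(b+e)-h(b)-A_je\|_2\lesssim(1+\Lambda)\sqrt{dv_j}\,p_j.$$

**Comparison with a quadratic.** Let $z_i^t(A)$ denote Local SGD on $\frac12x^\top A^{-1}x$, started at zero, with the same schedule and noise. Put $n_t=t+\beta$ and $s_t=\sigma n_T/(n_t\sqrt{RT})$.

**Lemma 4.** *In the setting of Theorem 1, for $t\le T$ and fixed $A,A'\in\mathcal A$,*
$$\operatorname{Cov}z_i^t(A)\preceq\frac{Cs_t^2}{d}I,\qquad\|z_i^t(A)-z_i^t(A')\|_2\lesssim\frac{\kappa^2s_t}{\sqrt d}\|A-A'\|,\qquad\|\bar z^T(A)\|_2\le\frac{2\sigma}{\sqrt{NT}}.$$

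To prove Theorem 1, we compare $x_i^t-x^*$ with $z_i^t(A_j)$, changing $j$ each time $n_t$ doubles.

### A.2 Proofs

We use the Gaussian Poincaré inequality and three other standard facts. The first is the Hermite expansion
$$\mathbb E\|G(y+\sqrt vZ)-P_vG(y)\|^2=\sum_{k\ge1}\frac{v^k}{k!}\|D^kP_vG(y)\|^2.\tag{3}$$
The second is
$$\|V^{1/2}-V'^{1/2}\|\le\frac{\|V-V'\|}{2\sqrt u}\qquad\text{for }V,V'\succeq uI.\tag{4}$$
The third is the Gaussian divergence inequality for a bounded Lipschitz vector field $u$:
$$\mathbb E\big(\operatorname{div}u(Z)-\langle Z,u(Z)\rangle\big)^2\le\mathbb E\|u(Z)\|^2+\mathbb E\|Du(Z)\|^2.$$
Apply it to the rows of a Lipschitz matrix field $U$ with $d$ columns and operator norm $\lesssim1$. Since $\|U\|\lesssim\sqrt d$ and $\|U(y)y\|\lesssim\|y\|$, we obtain
$$\|\operatorname{div}U(W_j)\|_2\lesssim\|DU(W_j)\|_2+\sqrt d\qquad(j\ge1).\tag{5}$$

Identity (3) has two consequences for a 1-Lipschitz $G$:

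- **(a)** $\sqrt v\,DP_vG$ is 1-Lipschitz. To see this, apply (3) to the difference of two translates of $G$. Iterating, $vD^2P_vG$ is 2-Lipschitz.
- **(b)** $\|D^kP_vG[S]\|\lesssim v^{-(k-1)/2}\|S\|$ for $k=2,3$. To see this, apply (3) to $\nabla\langle u,G\rangle$ for each unit vector $u$.

Applied to $DP_{v_{j+1}}h$ with variance $v_j-v_{j+1}$, it also gives
$$\sqrt{v_j}\,\|D^2P_{v_j}h(W_j)\|_2+v_j\|D^3P_{v_j}h(W_j)\|_2\lesssim\sqrt d\,\alpha_{j+1}.\tag{6}$$

**Proof of Lemma 1.** Assume $\theta>0$. For $0\le i\le j$, let
$$X^{(i)}=W_i+\big((v_i-v)I+\theta v\Gamma(A_i)\big)^{1/2}Z,$$
so that $X^{(j)}=X_\theta$. Replacing $A_i$ by $A_{i-1}$ in this formula gives a vector with the law of $X^{(i-1)}$, as one sees by conditioning on $W_{i-1}$. Both matrices under the square root dominate $\theta v_iI$. By (4), the Wasserstein distance between $X^{(i)}$ and $X^{(i-1)}$ is therefore at most
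$$\frac{\theta v\Lambda\sqrt d\,\alpha_i}{2\sqrt{\theta v_i}}\le\Lambda\sqrt{dv}\,2^{i-j}\alpha_i.$$
The vectors $X^{(0)}$ and $W$ are centered Gaussians, at distance $\lesssim v\sqrt d$ by (4). Summing proves the lemma. ∎

**Proof of Lemma 2.** Write $Q(y)=\Gamma(DP_vh(y))$. By (6),
$$v\|DQ(W)\|_2\lesssim\Lambda\sqrt{dv}\,\alpha_{j+1}\lesssim\varepsilon.\tag{7}$$
For fixed $\theta$, let $F_k(y)=(P_{\theta vQ(y)}D^kF)(y)$. Thus the covariance is held fixed when these derivatives are taken. The heat equation gives
$$\mathbb E[F(X_1)\mid W]-F(W)=\frac v2\int_0^1F_2[Q](W)\,d\theta.\tag{8}$$

Bounding this contraction by Cauchy–Schwarz would lose a factor $\sqrt d$. We express it through a divergence instead. The field $U=F_1Q$ has operator norm at most 6, and
$$\operatorname{div}U=F_2[Q]+F_1\operatorname{div}Q+\frac{\theta v}2F_3[S],\qquad S_{lmn}=\sum_kQ_{lk}\,\partial_kQ_{mn}.$$
Since $\|S\|\le3\|DQ\|$, fact (b) bounds the last term by $C\|DQ\|$.

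Next, with $e_k$ the $k$-th coordinate vector,
$$\partial_kU=F_2[e_k,\cdot]\,Q+F_1\,\partial_kQ+\frac{\theta v}2F_3[\partial_kQ,\cdot]\,Q.$$
We have $DF=P_{v/4}(DP_{v/4}G)$, and the inner function is $Cv^{-1/2}$-Lipschitz by (a). So (b) gives $\|F_3[\partial_kQ,\cdot]\|\lesssim v^{-1}\|\partial_kQ\|$. Summing squares over $k$ yields $\|DU\|\lesssim\|F_2\|+\|DQ\|$.

Now apply (5) to both $U$ and $Q$:
$$\|F_2[Q](W)\|_2\lesssim\|F_2(W)\|_2+\|DQ(W)\|_2+\sqrt d.$$
By Jensen's inequality, (a) and Lemma 1,
$$v\|F_2(W)\|_2\le v\|D^2F(X_\theta)\|_2\le v\|D^2F(W)\|_2+C\varepsilon.$$
Insert these bounds and (7) into (8), and note that $v\sqrt d\le\varepsilon$. ∎

**Proof of Lemma 3.** For $j\le0$, the left side is at most $2\|e\|_2\le2\sqrt{dv_j}$, and $p_j\ge1$.

Let $j\ge1$, $F=P_vh$ and $\varepsilon'=(1+\Lambda)\sqrt{dv}\,p_j$. Given $W$, the vectors $b+e$ and $b$ have the law of $X=X_1$ with $\Gamma=I+\Gamma_0$ and $\Gamma=I$, respectively. It therefore suffices to show, for these two choices,
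$$\|F(X)-F(W)-A_j(X-W)\|_2\lesssim\varepsilon'\qquad\text{and}\qquad\|(h-F)(X)\|_2\lesssim\varepsilon'.\tag{9}$$

We first bound $\sqrt v\,(DF(X)-DF(W))$. By (a), Lemma 2 applies to $\sqrt v\,DF$. Together with (6), it bounds the conditional mean given $W$ by $C\varepsilon'$ in $L^2$. By the Poincaré inequality, the centered part has norm $\lesssim v\|D^2F(X)\|_2$. This is $\lesssim\varepsilon'$ by (a), Lemma 1 and (6). Since $DF(W)=A_j$, we get
$$\sqrt v\,\|DF(X)-A_j\|_2\lesssim\varepsilon'.$$
By the Poincaré inequality again, this bounds the conditionally centered part of the first expression in (9). Lemma 2 for $F$, together with (6), bounds its conditional mean.

For the second expression, apply Lemma 2 at each index $i>j$ to $P_{v_i}h$, with $\Gamma=3I$ and $\Lambda=0$. The laws of $W_i$ and $b$ are within Wasserstein distance $v_i\sqrt d$. Hence
$$\|(P_{v_{i-1}}h-P_{v_i}h)(b)\|_2\lesssim\sqrt{dv_i}\,(\alpha_{i+1}+2^{-i}).$$
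Summing over $i>j$ gives $\|(h-F)(b)\|_2\lesssim\sqrt{dv}\,p_j$. As $h-F$ is 2-Lipschitz, we can pass from $b$ to $W$, and then to $X$ by Lemma 1, at cost $C\varepsilon'$. ∎

From now on we use two elementary facts. A gradient step is a $(1-\eta_t)$-contraction, and $\prod_{l=k}^{t-1}(1-\eta_l)\le(n_k/n_t)^3$.

**Proof of Lemma 4.** By linearity,
$$z_i^t(A)=-\sum_{k<t}\eta_k\prod_{l=k+1}^{t-1}(I-\eta_lA^{-1})\,\tilde w^k,\tag{10}$$
where $\tilde w^k$ is the average noise if $k<\tau(t)$ and is $w_i^k$ otherwise. The covariance is thus at most
$$\frac{C\sigma^2}{d}\Big(\frac1{Nn_t}+\frac{t-\tau(t)}{n_t^2}\Big)I\preceq\frac{Cs_t^2}{d}I.$$
Likewise, since $\beta\ge9$,
$$\|\bar z^T(A)\|_2^2\le\frac{\sigma^2}N\sum_{k<T}\frac{9\,n_{k+1}^6}{n_k^2\,n_T^6}\le\frac{4\sigma^2}{NT}.\tag{11}$$
Finally, $\|A^{-1}-A'^{-1}\|\le\kappa^2\|A-A'\|$, so the covariance bound gives
$$\|(A^{-1}-A'^{-1})z_i^k(A')\|_2\lesssim\kappa^2\|A-A'\|\,s_k/\sqrt d.$$
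Subtract the recursions for $A$ and $A'$, and use $\sum_{k<t}\eta_k(n_{k+1}/n_t)^3s_k\lesssim s_t$. Averaging cannot increase the largest $L^2$ norm among the workers, so the claim follows. ∎

**Proof of Theorem 1.** Let $m(t)=\lfloor\log_2(n_T/n_t)\rfloor$ and $j(t)=J-m_0-m(t)$. By Lemma 4, for a large enough universal integer $m_0$, the vector $e(A)=A^{-1}z_i^t(A)$ has covariance at most $v_{j(t)}I$. Also, $\sqrt{dv_{j(t)}}$ is comparable to $\kappa s_t$.

Write $e(A)=S(A)\xi$, where $\xi$ stacks the standardized noises. Then $S(A)$ has operator norm at most $\sqrt{v_{j(t)}}$, and Lemma 4 gives
$$\|S(A)-S(A')\|=\|e(A)-e(A')\|_2\lesssim\kappa^2\sqrt{v_{j(t)}}\,\|A-A'\|.$$
So $\Gamma_0=SS^\top/v_{j(t)}$ is $C\kappa^2$-Lipschitz.

Now take $A=A_{j(t)}$ and $e=e(A)$, and define the residual
$$r_i^t=\nabla f(x^*+z_i^t(A))-b-e=\nabla f(h(b)+Ae)-\nabla f(h(b+e)).$$
Smoothness and Lemma 3 give
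$$\|r_i^t\|_2\lesssim\kappa^4s_t\,p_{j(t)}.\tag{12}$$

Let $\delta_t=\max_i\|x_i^t-x^*-z_i^t(A_{j(t)})\|_2$. The noise cancels in this difference. When $j(t)$ changes, it increases by one, and Lemma 4 bounds the cost of switching matrices. Therefore
$$\delta_{t+1}\le(1-\eta_t)\delta_t+C\eta_t\kappa^4s_tp_{j(t)}+C\kappa^2s_t\,\alpha_{j(t)+1}\mathbf 1\{j(t+1)\ne j(t)\}.$$
On the set of times with $m(t)=m$, the step sizes sum to $O(1)$ and there is at most one switch. On that set we also have $s_t\lesssim2^ms_T$ and $p_{j(t)}\lesssim2^mp_J$, and the contraction up to time $T$ is $O(8^{-m})$. Hence
$$\delta_T\le I_T+C\kappa^4s_Tp_J\sum_{m\ge0}2^{-m}.$$
Together with (11), this proves (2).

The synchronized schedule is also $(R,T)$-spread, and $\bar z^T(A_{j(T)})$ does not depend on the schedule. The last claim follows from the triangle inequality. ∎

**Proof of Corollaries 1 and 3.** Put $M=C_0^2\kappa^8N$. Linear speed-up holds whenever $Mp_J^2\le R$. At most $18M/R$ indices $J\ge1$ violate this, and each index corresponds to an interval $[T',4T')$. This proves Corollary 1.

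For Corollary 3, square the last claim of Theorem 1 with $R=1$ and sum over $T$. The sum of $1/T$ over each such interval is $O(1)$, and $\sum_T(\beta/n_T)^6\lesssim\beta$. ∎

**Proof of Corollary 2.** We first recall the standard worst-case estimate. Contraction and the sum in (11) give $\|y^T-x^*\|_2\le I_T+2\sigma/\sqrt{NT}$. For any $R$ and any $(R,T)$-spread schedule, contraction also gives
$$\|x_i^t-x_{i'}^t\|_2\lesssim\sigma\sqrt{T/R}\,/n_t.$$
Subtracting the recursions for $\bar x^t$ and $y^t$ then yields $\|\bar x^T-y^T\|_2\lesssim\kappa\sigma/\sqrt{RT}$. So $R^*=\lceil C\kappa^2N\rceil$ always gives linear speed-up.

Let $T_k=4^{k-1}T_1$ and $m^*=\lfloor\log_4N\rfloor$. If $T\in[T_k,T_{k+1})$ and $R=4^m$, then $J=k+m$. For $k\ge1$, let $m_k$ be the least $m\in\{0,\dots,m^*\}$ with $Mp_{k+m}^2\le4^m$, and set $R_k=4^{m_k}$. If there is no such $m$, set $R_k=R^*$. Define
$$\mathcal I=\bigcup_{k\ge1}\big\{\lceil iT_{k+1}/R_k\rceil:\ 1\le i<R_k\big\}.$$
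This schedule is $(R_k,T)$-spread for every $T\in[T_k,T_{k+1})$. It therefore has linear speed-up at every $T\ge T_1$.

It remains to count its elements.

- Indices with $m_k=0$ contribute nothing.
- If $m_k\ge1$, then $l=k+m_k-1$ satisfies $R_k<4Mp_l^2$. For fixed $l$, these $R_k$ are distinct powers of 4. Their total over all $l$ is thus at most $\frac{16}3M\sum_{l\ge1}p_l^2\le96M$.
- Each remaining $k$ has $p_{k+m^*}^2>N/(4M)$. There are at most $72M/N$ of them, and they contribute $O(\kappa^2M)$. ∎

**The example (1).** Here $Dh$ depends only on the sign of its argument. Conditional expectation minimizes squared error, so for $j\ge1$,
$$\alpha_{j+1}^2\le\mathbb E|Dh(b)-Dh(W_j)|^2\le\Pr(bW_j<0)\lesssim2^{-j}.$$
It follows that $p_j^2\lesssim2^{-j}$.

## B Lower bound

We take second differences in the tilt, with a step slightly smaller than the spread of the workers. The minimizer responds to oscillations of $f'$ on this scale, whereas the expected output barely does.

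### B.1 Preliminaries

Put $a_n=\lambda_{2n}$ and
$$\Pi_n(x)=\prod_{k=1}^n\big(1+\mathrm i\,a_k\cos4^kx\big).$$
Then $|\Pi_n|\le\sqrt e<2$, and $\Pi_n$ has mean one. Let $\psi_n$ be the mean-zero periodic antiderivative of
$$\operatorname{Im}(\Pi_n-\Pi_{n-1})=a_n\cos(4^nx)\operatorname{Re}\Pi_{n-1}(x).$$
Its frequencies have modulus between $\frac23 4^n$ and $\frac43 4^n$. The inequalities of Bernstein and Bohr for trigonometric polynomials therefore give
$$\sup|\psi_n^{(k)}|\lesssim a_n4^{n(k-1)}\qquad(k=0,1,2).$$

Let $\delta$ be a small constant, fixed at the end. Until then, implied constants do not depend on $\delta$. Define
$$\psi=\delta\sum_n\psi_n,\qquad f'(x)=x+\psi(x).$$
The partial sums of $\psi$ have derivative $\delta\operatorname{Im}\Pi_n$, so $\psi$ is $2\delta$-Lipschitz. For small $\delta$, Assumption 1 holds with the stated constants, and $|\psi|\le1$.

**Lemma 5.** *Fix $j\ge1$. Let $\ell=\pi4^{-j}$, $\omega=\delta a_j\ell$ and $G(x,u)=\psi(x+u)+\psi(x-u)-2\psi(x)$. For $u,u'\in[0,2\ell]$ and $\nu>0$:*

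1. $|G(x,u)|\lesssim\omega$;
2. $|G(x,u)-G(x',u')|\lesssim\omega\sqrt{(|x-x'|+|u-u'|)/\ell}$;
3. $|\mathbb E\,G(x+\nu Z,u)|\lesssim\omega\sqrt{\ell/\nu}$;
4. $\int_0^{2\pi}|G(x,\ell)|\,dx\ge4\omega$.

*Proof.* Let $G_n$ be the corresponding second difference of $\psi_n$. Then $|G_n|\lesssim a_n\ell\,4^{-|n-j|}$, and $G_n$ is $Ca_n$-Lipschitz. Its Gaussian average is $\lesssim a_n\ell^2/\nu$, because $|(P_{\nu^2}\psi_n)''|\lesssim a_n/\nu$.

Since $a_n\le2^{|n-j|/2}a_j$, summing the first bound proves claim 1. Summing its geometric mean with each of the other two bounds proves claims 2 and 3.

The coefficient of $\sin4^jx$ in $\psi$ is $\delta a_j4^{-j}$. In $G(\cdot,\ell)$ it is therefore $-4\omega/\pi$, which proves claim 4. ∎

### B.2 Proof of Theorem 2

Here $\eta_t=4/(t+\beta)$. Let $m=\lfloor\delta^4T/R\rfloor$, which is positive if the constant in $T\ge CR$ is large enough. Choose $j$ so that
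$$\delta\sqrt m/T\le\ell<4\delta\sqrt m/T.$$

Fix $b$; until the last step, expectations are over the noise only. Run the algorithm with tilts $b-\ell$, $b$ and $b+\ell$, using the same noise. Call the iterates $x_i^-$, $x_i$ and $x_i^+$. Put $u_i=x_i^+-x_i$ and $s_i=x_i^++x_i^--2x_i$. A local step acts by
$$u\mapsto(1-\eta_t\theta)u+\eta_t\ell\quad\text{for some }\theta\in[\tfrac34,\tfrac54],$$
$$s\mapsto(1-\eta_t)s-\eta_tG(x,u)-\eta_t\big(\psi(x-u+s)-\psi(x-u)\big).$$
By induction, $0\le u_i^t\le2\ell$ and $|s_i^t|\lesssim\omega$; averaging preserves both bounds. It follows that
$$|\mathbb E\bar s^T|\le\sum_{t<T}\pi_t\max_i|\mathbb E\,G(x_i^t,u_i^t)|+C\delta\omega,\qquad\pi_t=\eta_t\prod_{k=t+1}^{T-1}(1-\eta_k).\tag{13}$$
The weights satisfy $\sum_t\pi_t\le1$ and $\pi_t\lesssim1/T$.

**The expected output.** Call $t$ *good* if $t-m\ge\delta T$ and there is no communication in $(t-m,t]$. At most $\delta T+(R+1)m+1\lesssim\delta T$ times are not good. They contribute $O(\delta\omega)$ to (13).

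Let $t$ be good, and let sums over $k$ range over $t-m\le k<t$. Then $2/T\le\eta_k\le4/(\delta T)$, so $\sum_k\eta_k\le4\delta^3$. The Gaussian variable $\xi=\sum_k\eta_kw_i^k$ has standard deviation $\nu$ with
$$\ell/(2\delta)\le\nu\le4\ell/\delta^2.$$
Let $\tilde x^k$ be noiseless gradient descent started from $x_i^{t-m}$ at time $t-m$. Contraction gives $\|x_i^k-\tilde x^k\|_2\le\nu$. Hence
$$\mathbb E|x_i^t-(\tilde x^t-\xi)|\lesssim\delta^3\nu\lesssim\delta\ell,\qquad|u_i^t-u_i^{t-m}|\lesssim\delta^3\ell.$$
The variable $\xi$ is independent of $(\tilde x^t,u_i^{t-m})$. Claims 2 and 3 of Lemma 5 thus give $|\mathbb E\,G(x_i^t,u_i^t)|\lesssim\sqrt\delta\,\omega$. By (13),
$$|\mathbb E\bar s^T|\lesssim\sqrt\delta\,\omega.$$

**The minimizer.** Let $u^*=h(b+\ell)-h(b)=\ell(1+O(\delta))$ and $s^*=h(b+\ell)+h(b-\ell)-2h(b)$. The three optimality conditions give
$$|s^*+G(h(b),u^*)|\le2\delta|s^*|.$$
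By claims 1 and 2, $s^*=-G(h(b),\ell)+O(\sqrt\delta\,\omega)$.

**The bias.** Let $g(b)=\mathbb E[\bar x^T\mid b]-h(b)$. We have shown that, for every $b$,
$$g(b+\ell)+g(b-\ell)-2g(b)=G(h(b),\ell)+O(\sqrt\delta\,\omega).$$
Integrate absolute values over $f'([0,2\pi])\subset[-1,8]$. By claim 4 and $f''\ge3/4$,
$$4\int_{-2}^{9}|g|\ge3\omega-C\sqrt\delta\,\omega.$$
Fix $\delta$ so small that the right side is at least $2\omega$. The Gaussian density is bounded below on $[-2,9]$, so
$$\|\bar x^T-x^*\|_2\ge\|g(b)\|_2\ge c\,\omega.$$
Finally, $\ell$ is now comparable to $1/\sqrt{RT}$. Thus $|2j-J|=O(1)$, and $a_j$ is comparable to $\lambda_J$. ∎

## C Sampling noise

**Proof of Theorem 3.** We use the normalization of Appendix A. In this proof, $O(\cdot)$ may depend on the problem, but not on $N,R,T$ or $\mathcal I$.

**Freezing the noise.** Let $j_0=\lfloor\frac14\log_2T\rfloor$ and $\hat x=h(W_{j_0})$. Then $\|\hat x-x^*\|_2=O(T^{-1/4})$. Contraction and bounded variance give $\|x_i^t-x^*\|_2=O(n_t^{-1/2})$.

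Compare the run with one that uses the noise $w(\hat x,\zeta_i^t)$. Their mean squared difference $u_t$, averaged over the workers, satisfies
$$u_{t+1}\le(1-\eta_t)^2u_t+O\big(\eta_t^2(n_t^{-1}+T^{-1/2})\big).$$
So $u_T=O(T^{-3/2})$, and it suffices to treat the second run.

**Conditioning.** Given $W_{j_0}$, this run has i.i.d. additive noise. Its tilt is Gaussian of size $2^{-j_0}\rho$, with a mean that can be absorbed into $f$. Mark the quantities of this conditional problem with primes. Then $J'=J-j_0\ge\frac14\log_2T-O(1)$, and $\mathbb E(\alpha_i')^2=\alpha_{i+j_0}^2$ for $i\ge1$. Minkowski's inequality gives
$$\|p'_{J'}\|_2\le p_J+O(T^{-1/4}).\tag{14}$$
Also $\|I_T'\|_2=I_T$.

**Gaussian approximation.** The proof of Theorem 1 uses Gaussianity of the noise only in (12), and the residual there is $O(1)$-Lipschitz in $e$. By (10), conditionally on $B$, the vector $\sqrt{n_t}\,e$ is a sum of $t$ independent centered vectors. Each has $L^4$ norm $O(n_t^{-1/2})$.

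Compare this sum with a Gaussian vector of the same covariance. Smoothing a 1-Lipschitz test function at width $u$ and applying Lindeberg's replacement argument gives an error $O(u+u^{-2}n_t^{-1/2})$. Optimizing over $u$ yields a coupling whose difference $\Delta$ has $\mathbb E\|\Delta\|=O(n_t^{-1/6})$. Both vectors have bounded fourth moments, so
$$\mathbb E\|\Delta\|^2\le(\mathbb E\|\Delta\|)^{2/3}(\mathbb E\|\Delta\|^4)^{1/3}=O(n_t^{-1/9}).$$
Thus (12) holds for the conditional problem with an additional term $O(n_t^{-5/9})$. This adds $O(T^{-5/9})$ to $\delta_T$. Taking the $L^2$ norm over $W_{j_0}$ and using (14) completes the proof. ∎
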